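\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewenvironment{proof}[1][]{\smallskip\noindent{\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\hr}{\hat\rho}
\newcommand{\ur}{\underline{r}}
\newcommand{\Dex}{\bar D^{\rm exh}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{The optimal wait-and-see strategy for polling models with $N$ stations and deterministic switchover times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One server visits $N\geq2$ stations in cyclic order and sees only the queue at which it is standing. Arrivals are Poisson, and service times are general with finite second moments. For deterministic switchover times and every total load below one, we determine the strategy with the lowest load-weighted mean delay among all strategies that use this information and have a steady state. The server serves exhaustively, and it waits at an empty station only if that station carries more than half of the load. On arriving there, it fixes a minimum sojourn time, which is a non-increasing function of the lengths of its last $N-2$ visits. A strategy of the same type is optimal for random switchover times if one station dominates in an explicit sense. For $N=2$ and deterministic switchover times the minimum sojourn time is constant, as conjectured by Aurzada, Beck, and Scheutzow. For $N\geq3$ and a dominant station, no waiting rule based on the current visit alone is optimal.
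\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}
In a polling model, a server moves around several queues, called stations, and loses a switchover time at each move. It can therefore pay to remain at an empty station in the hope that new work arrives. Aurzada, Beck, and Scheutzow \cite{abs} computed the mean delay for $N$ stations when the server idles for a fixed total time in each visit. They found that this can beat the classical exhaustive strategy even for deterministic switchover times.

This raises the question of how well a server that cannot see the other queues is able to do, and by which strategy. It is approached in \cite{abs} from two sides. One is a lower bound for the delay with $N$ stations. The other is a candidate, called Strategy~II: stay at the station for at least a fixed time, and afterwards leave as soon as it is empty. Strategy~II is conjectured there to be optimal for two stations and deterministic switchover times.

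We answer the question for deterministic switchover times and any number of stations. With two stations, the server arrives each time with the same knowledge about the other queue. With three or more it does not, since a long visit to one station indicates a backlog at those served before it. The control problem then has a multidimensional state. Our contributions are
\begin{itemize}
\item to determine the optimal strategy for all $N$, all stable loads, and all service time distributions with finite second moments, when the switchover times are deterministic,
\item to obtain the same structure for random switchover times when one station is dominant in the sense of (\ref{eq:dom}) below,
\item to bound the dependence of the optimal strategy on the past explicitly, and to give an iteration that computes it, and
\item to show that, with a dominant station and $N\geq3$, the optimal waiting rule must remember earlier visits.
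\end{itemize}

The model and the results are stated in Sections~\ref{sec:model} and~\ref{sec:main}, and earlier work is discussed in Section~\ref{sec:rel}. Section~\ref{sec:fund} reduces the problem to the choice of waiting times. Section~\ref{sec:ops} describes a single visit and a single cycle. The central estimate is proved in Section~\ref{sec:key}, and the theorems follow in Section~\ref{sec:proofs}. Section~\ref{sec:out} lists what remains open.

\subsection{The model}\label{sec:model}
There are $N\geq2$ stations, visited in the order $1,\ldots,N,1,\ldots$ Messages arrive at station $i$ in a Poisson process of rate $\lambda_i>0$. Their lengths are positive and i.i.d., with mean $b_i$ and second moment $b_i^{(2)}<\infty$. Service at each station is FCFS and is not interrupted. The switchover times from $i$ to $i+1$ are i.i.d., with mean $r_i$, second moment $r_i^{(2)}<\infty$, and essential infimum $\ur_i$. All these ingredients are independent.

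Put $\rho_i:=\lambda_ib_i$. Let $\rho_0$, $r_0$, $\ur_0$ be the sums of the $\rho_i$, $r_i$, $\ur_i$, and let $r_0^{(2)}$ be the second moment of the total switchover time in a cycle. We always assume $\rho_0<1$ and $r_0>0$. With indices read cyclically, $r_{i\to j}:=r_i+\dots+r_{j-1}$, and $\ur_{i\to j}$ is defined likewise. The \emph{age} $a_j$ of station $j$ is the time since the server last left it.

\paragraph{Strategies.} The server knows its past actions, the completed switchover times and, for each station, the input up to the last moment it was there. A strategy is \emph{local} if its actions are non-anticipating functions of this knowledge and of independent auxiliary random variables. At each departure, the unseen parts of the inputs and the future switchover times are then independent of each other and of the server's knowledge, and have their original laws. Here each input is counted from the last departure from its station. For a system that has been running forever, this independence is part of the definition.

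A local strategy may leave messages behind, pass a station without serving it, or idle in front of a non-empty queue. We call it a \emph{wait-and-see strategy} if the server works whenever its station is non-empty and leaves only empty stations. The \emph{exhaustive strategy} is the wait-and-see strategy that never waits.

As in \cite{abs}, strategies are compared in \emph{steady state}. By this we mean that the sequence of cycles, including inputs and (finite) queue contents, is stationary and ergodic, and that the cycle time $C$ has finite mean.

\paragraph{Delay.} Let $D_i$ be the queueing delay at station $i$ and $V$ the total workload. The mean average delay is $\bar D=\sum_i(\rho_i/\rho_0)\E D_i$. By Little's law,
\begin{equation}\label{eq:little}
\rho_0\bar D=\E V-\frac12\sum_{i=1}^N\lambda_ib_i^{(2)}.
\end{equation}
This requires the delay of a message to be independent of its own length, which holds for wait-and-see strategies and for all strategies that do not inspect the lengths of unserved messages. For the remaining strategies we take (\ref{eq:little}) as the definition of $\bar D$. The exhaustive strategy has the delay
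$$
\Dex=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}+\frac{r_0(\rho_0^2-\sum_i\rho_i^2)}{2\rho_0(1-\rho_0)}+\frac{r_0^{(2)}}{2r_0}.
$$

\subsection{Main results}\label{sec:main}
We call station 1 \emph{dominant} if
\begin{equation}\label{eq:dom}
\rho_1\ur_0>\gamma_0:=\frac{\rho_0r_0^{(2)}}{2r_0}.
\end{equation}
For deterministic switchover times this says exactly that $\rho_1>\rho_0/2$. If, for example, each switchover time is uniform on $[0.8r_i,1.2r_i]$, then $\rho_1\geq0.64\rho_0$ suffices.

While the server is at station 1, its \emph{state} is the vector
$$
x=(x_2,\ldots,x_N)\in\X:=[0,\infty)^{N-1},\qquad x_j:=a_j-\ur_{j\to1}.
$$
Given a function $T$ on $\X$, the \emph{strategy with credit $T$} is the following wait-and-see strategy. The server never waits at stations $2,\ldots,N$. If it arrives at station 1 in state $x$, it stays for at least the time $T(x)$, and afterwards leaves as soon as the station is empty.

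We use the abbreviations
$$
\hr:=\rho_0-\rho_1,\qquad \ell(x):=\sum_{j=2}^N\rho_jx_j,\qquad \kappa_0:=\gamma_0-\sum_{j=2}^N\rho_j(\ur_{j\to1}+r_{1\to j}),
$$
and $q:=\hr/(1-\rho_1)<1$. Finally, let $\theta:=3q/4$ if the switchover times are deterministic and $\theta:=q$ otherwise.

\begin{thm}\label{thm:main}
Assume that station 1 is dominant. There are a number $\kappa^*\in(0,\kappa_0)$ and a non-increasing Lipschitz function $T^*:\X\to[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] The strategy with credit $T^*$ has a steady state and minimizes $\bar D$ among all local strategies with a steady state. Its delay is
$$
\Dex-\frac{\kappa_0-\kappa^*}{\rho_0}.
$$
Every optimal wait-and-see strategy follows this rule almost surely.
\item[(b)] We have $T^*(0)>0$ and $\hr\,T^*(x)\leq(\kappa^*-\ell(x))^+$. Where $T^*$ is positive, it is continuously differentiable, $\sum_j\partial_jT^*=-1$, and
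\begin{equation}\label{eq:slopes}
(1-\theta)\,\frac{\rho_j}{\hr}\leq-\partial_jT^*\leq\frac1{1-\theta}\,\frac{\rho_j}{\hr},\qquad j=2,\ldots,N.
\end{equation}
\item[(c)] For each $\kappa\in[0,\kappa_0]$, the iteration (\ref{eq:iter}) below produces credits $T_n$ and numbers $g_n$ that converge geometrically fast, the credits uniformly on $\X$, to limits $T_\kappa$ and $g(\kappa)$. The number $\kappa^*$ is the zero of the continuous, strictly decreasing function $r_0(\kappa_0-\kappa)+g(\kappa)$, and $T^*=T_{\kappa^*}$.
\end{itemize}
\end{thm}

For deterministic switchover times, this leads to a solution for all parameters.

\begin{thm}\label{thm:det}
Let the switchover times be deterministic, and consider all local strategies with a steady state.
\begin{itemize}
\item If $\rho_i\leq\rho_0/2$ for all $i$, the exhaustive strategy is optimal.
\item Otherwise, number the stations so that $\rho_1>\rho_0/2$. Then the strategy of Theorem~\ref{thm:main} is optimal. Its credit is a non-increasing function of the lengths $S_3,\ldots,S_N$ of the preceding visits to stations $3,\ldots,N$, and depends on nothing else.
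\end{itemize}
\end{thm}

Thus the server can fix its earliest departure time on arrival. Nothing that it later observes at station 1 gives it a reason to revise that time. By (\ref{eq:slopes}), as long as the credit is positive, extra time at station $i$ reduces it at the rate $(\rho_2+\dots+\rho_{i-1})/\hr$, up to a factor of at most $4$. This factor tends to $1$ as $q\to0$.

\begin{cor}\label{cor}
\begin{itemize}
\item[(a)] For $N=2$ and deterministic switchover times, Strategy~II with suitable parameters is optimal among all local strategies with a steady state.
\item[(b)] If $N\geq3$ and station 1 is dominant, then no wait-and-see strategy is optimal whose decisions depend only on the queue of the current station since the server arrived and on independent randomization.
\end{itemize}
\end{cor}

\begin{rem}
The difficulty in Theorem~\ref{thm:main} is the following. The marginal cost of waiting has two parts. The first is the work lying at the other stations, and it grows as the server stays. The second is the loss of later opportunities to wait, and it \emph{falls}, because the value function is concave along the relevant direction. We have to show that the first part always changes faster. In heavy traffic a perturbation lasts for many cycles, so the contraction of the mean workload is too weak for this. Instead we compare the perturbation with the input during the switchover times, which makes the effects on all later cycles telescope.
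\end{rem}

\subsection{Related work}\label{sec:rel}
Forced idle times are studied by Cooper et al.\ \cite{cns}. Particular waiting rules are analysed by Pek\"oz \cite{pekoz}, by Boxma et al.\ \cite{bsy}, and in \cite{abs}. The closest later work is by Aurzada and Schwinn \cite{as}, who consider four rules based on the current visit. They evaluate Strategy~II for two stations and exponential service times, and determine when it beats the exhaustive strategy. They also point out that the lower bound of \cite{abs} needs modification for $N>2$ or random switchover times \cite[Remark~8]{as}. None of these papers identifies an optimum over all local strategies.

Liu et al.\ \cite{lnt} establish the optimality of exhaustive service for the workload by comparing sample paths. Lemma~\ref{lem:exh} is a version of their idea in which locality and stationarity are preserved. Hofri and Ross \cite{hr} study threshold rules for two queues that are both visible. Hu et al.\ \cite{hdp} obtain asymptotically optimal controls for large switchover times. Ages serve as the state of a scheduler without queue information in \cite{mohan}. Threshold rules for waiting also occur in the control of information updates \cite{sun}, where a ratio is minimized by a parametrization like the one used below.

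Our proofs use the work decomposition of Boxma and Groenendijk \cite{bg}, the branching structure described by Resing \cite{resing}, and a contraction theorem of Hairer and Mattingly \cite{hm}. The main new ingredient is the estimate of Section~\ref{sec:key}.

\section{The fundamental relations}\label{sec:fund}
This section applies to arbitrary switchover times. The server is called \emph{idle} when it is not serving a message.

\paragraph{Exhaustive service.} We first dispose of the strategies that are not of wait-and-see type.

\begin{lem}\label{lem:exh}
For every local strategy $\pi$ with a steady state, there is a wait-and-see strategy with a steady state whose delay $\bar D$ is not larger.
\end{lem}

\begin{proof}
Let $X_j(t)$ be the cumulative input at station $j$, and let $B_j(t)$ be the cumulative work done there, normalized so that $X_j-B_j$ is the workload at $j$. Then $y(t):=t-\sum_jB_j(t)$ measures idle time, and
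\begin{equation}\label{eq:balance}
V(t)=\sum_jX_j(t)-t+y(t).
\end{equation}
Let $d_n$, $n\in\mathbb Z$, be the end of the $n$-th visit. Define $\pi^m$ as follows, using the same inputs and switchover times. Before visit $m$ it agrees with $\pi$. From then on it serves exhaustively, and in each visit it idles for exactly as long as $\pi$ does in that visit. Its quantities carry the superscript $m$. In particular, $y^m(d_n^m)=y(d_n)$.

We claim that $d_n^m\geq d_n$ and $B_j^m(d_n^m)\geq B_j(d_n)$ for all $j$. Assume this for $n-1$, and let visit $n$ be to station $i$. Suppose that, during this visit of $\pi^m$, its station is empty at a time $t\leq d_n$. Then $B_i^m(t)=X_i(t)\geq B_i(t)$, so that
\begin{equation}\label{eq:yy}
y^m(t)\leq y(t).
\end{equation}
Equality forces station $i$ to be empty under $\pi$ as well. If $t<d_n$, then $\pi$ is idle just after $t$ in that case. In either case $y^m(t)<y(d_n)$ for $t<d_n$, so $\pi^m$ does not leave before $d_n$. It leaves the station empty, and the claim follows.

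Inequality (\ref{eq:yy}) holds at all times. Indeed, during visit $n$ of $\pi^m$ and after $d_n$ we have $y^m(t)\leq y(d_n)$. During the next switchover we have $y^m(t)=y(d_n+t-d_n^m)$. While $\pi^m$ works, $y^m$ is constant. Hence $V^m\leq V$ by (\ref{eq:balance}). Moreover, $\pi^m$ is local: it leaves each station no earlier than $\pi$, so it can simulate $\pi$ and learns $y(d_n)$ in time.

We now let $m\to-\infty$, as in the construction of Loynes \cite{loynes}. Since $(\pi^{m+1})^m=\pi^m$, the times $d_n^m$ increase as $m$ decreases. They are bounded, because $\sum_jX_j(d_n^m)-d_n^m+y(d_n)\geq0$ and $\rho_0<1$. For $m\leq n-N$, the time $d_n^m$ equals $y(d_n)$ plus the sum of the values of the $X_j$ at the last departures from the stations. Only finitely many such values are possible. So $d_n^m$ is eventually constant.

The limiting schedule serves exhaustively and has workload at most $V$. Its construction commutes with the shift of cycles, so it is stationary and ergodic. Its departure times differ from the $d_n$ by a stationary sequence, so it has the same mean cycle time. Define its knowledge at the $n$-th departure as the $\sigma$-field generated by the corresponding $\sigma$-fields of the $\pi^m$, which increase as $m$ decreases. Its unseen inputs eventually agree with those of $\pi^m$. They therefore have the original law and are independent of each of these $\sigma$-fields, and the same holds jointly with the future switchover times. In the next visit it again acts by simulating $\pi$. Thus it is local, and the ergodic theorem and (\ref{eq:little}) finish the proof.
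\end{proof}

\paragraph{The cost of waiting.} For a wait-and-see strategy, let $\cW_i$ be the set of times in one cycle at which the server waits at station $i$. Let $f_i$ be its mean length and $f_0:=\sum_if_i$. Put
$$
h_i(t):=\sum_{j\neq i}\rho_j\big(a_j(t)+r_{i\to j}\big).
$$
The next identity follows the bookkeeping of \cite{abs}. For two stations, compare \cite[Theorem~2]{as}.

\begin{lem}\label{lem:delay}
For every wait-and-see strategy in steady state,
\begin{equation}\label{eq:delay}
\rho_0(\bar D-\Dex)=\frac1{r_0+f_0}\sum_{i=1}^N\E\int_{\cW_i}(h_i(t)-\gamma_0)\,dt.
\end{equation}
\end{lem}

\begin{proof}
The server works at station $k$ for a fraction $\rho_k$ of the time. Hence $\E C=(r_0+f_0)/(1-\rho_0)$, and a visit to $k$ has mean length $\rho_k\E C+f_k$. Let $\tilde b_i$ be the Laplace transform of the message length. Balancing the increase and decrease of the stationary process $e^{-sV(t)}$ gives
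$$
\Big(s-\sum_i\lambda_i(1-\tilde b_i(s))\Big)\E e^{-sV}=s\,\E[e^{-sV};\text{idle}].
$$
By the Pollaczek--Khinchine formula this is the decomposition of \cite{bg}, so
$$
\E V=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}+\frac1{r_0+f_0}\,\E\int_{\text{idle part of a cycle}}V(t)\,dt.
$$
Between a departure from $j$ and the return to $j$, the server's behaviour is independent of the input at $j$. We may therefore replace $V$ in the integral by $\sum_j\rho_ja_j$, omitting the station at which the server stands. The switchover from $i$ to $i+1$ then contributes
$$
\frac{\rho_0r_i^{(2)}}2+r_i\sum_{j\neq i}\rho_j\Big(r_{j\to i}+\sum_{k\in\{j+1,\ldots,i\}}(\rho_k\E C+f_k)\Big).
$$
The sum of these terms over $i$ is
$$
\frac{\rho_0r_0^{(2)}}2+r_0\,\E C\sum_{j<k}\rho_j\rho_k+\sum_kf_k\sum_{j\neq k}\rho_jr_{k\to j}.
$$
The last term and the waiting periods together give $\sum_i\E\int_{\cW_i}h_i\,dt$. Inserting this into (\ref{eq:little}) yields (\ref{eq:delay}).
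\end{proof}

\section{One visit and one cycle}\label{sec:ops}
From now on, until the proof of Theorem~\ref{thm:main} is complete, station 1 is dominant. As $\gamma_0\geq\rho_0r_0/2$, we have $\ur_0>0$ and $\hr<\rho_0/2$. The sum in the definition of $\kappa_0$ lies between $\hr\,\ur_0$ and $\hr r_0$. Therefore
\begin{equation}\label{eq:kappa}
0<\kappa_0<(\rho_1-\hr)\ur_0<(1-2\hr)\ur_0.
\end{equation}
For deterministic switchover times, $\kappa_0=(\rho_1-\hr)r_0/2$. Note also that $h_1-\gamma_0=\ell(x)-\kappa_0$. To remove the denominator in (\ref{eq:delay}), we fix $\kappa\in[0,\kappa_0]$ and charge waiting at station 1 at the rate $\ell(x)-\kappa$.

\paragraph{Notation.} Let $e:=(1,\ldots,1)\in\X$. For $2\leq i\leq N$, let $e_{<i}$ have ones in the coordinates $2,\ldots,i-1$ and zeros elsewhere. The derivatives in these directions are $\partial$ and $\partial_{<i}$, and $\alpha_i:=\partial_{<i}\ell$. A function is \emph{smooth} if its derivatives of all positive orders exist and are bounded. An \emph{averaging operator} has the form $KF(x)=\E F(x+\xi)$ with a random $\xi\in\X$. A function $F$ is \emph{directionally convex} if $F(x+\xi)-F(x)$ is non-decreasing in $x$ for every $\xi\in\X$.

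Let $\Theta_i$ be an M/G/1 busy period of station $i$. Let $Y_1,\ldots,Y_N$ be independent compound Poisson processes, where $Y_i$ has rate $\lambda_i$ and jumps distributed as $\Theta_i$. If the server reaches station $i$ at age $a$, the time needed to empty it has the law of $Y_i(a)$, with mean $a\rho_i/(1-\rho_i)$.

\paragraph{A visit to station 1.} Suppose that station 1 is empty and the state is $x$. After $v$ units of waiting, together with the intervening busy periods, the state is $x+Z(v)e$, where $Z(v):=v+Y_1(v)$. This process has the generator
$$
L:=\partial+J,\qquad JF(x):=\lambda_1\E[F(x+\Theta_1e)-F(x)].
$$
Writing the increment as an integral gives
\begin{equation}\label{eq:J}
J=\frac{\rho_1}{1-\rho_1}\,K\partial
\end{equation}
for an averaging operator $K$. The total waiting time $\tau$ of a wait-and-see strategy in the visit is a stopping time, in a filtration for which $Z$ is a L\'evy process. Taking the infimum over all integrable such $\tau$, put
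$$
QW(x):=\inf_\tau\E\Big[\int_0^\tau\big(\ell(x+Z(v)e)-\kappa\big)\,dv+W(x+Z(\tau)e)\Big].
$$

Let $p(t)$ be the probability that the M/G/1 queue of station 1, started empty, is empty at time $t$, with $p(t):=0$ for $t<0$. Then $\E\int_0^\infty F(Z(v))\,dv=\int_0^\infty F(t)p(t)\,dt$ for $F\geq0$. Conditioning on the first arrival shows that
\begin{equation}\label{eq:omega}
p(t)=1-\int_0^t\omega(s)\,ds,\qquad\omega(t):=\lambda_1\big(p(t)-\E p(t-\Theta_1)\big).
\end{equation}
Here $\omega\geq0$, since $\E p(t-\Theta_1)$ is the probability of being empty at time $t$ after starting with one message.

\begin{lem}\label{lem:stop}
Let $W$ be non-decreasing, Lipschitz, and $C^1$. Assume that $\varphi:=\ell-\kappa+LW$ is $C^1$ and that
\begin{equation}\label{eq:phi}
(1-\theta)\rho_j\leq\partial_j\varphi\leq\rho_j,\qquad j=2,\ldots,N.
\end{equation}
Put $T(x):=\inf\{t\geq0:\varphi(x+te)\geq0\}$ and $\psi:=\max(-\varphi,0)$. Then $\tau^*:=\inf\{v:Z(v)\geq T(x)\}$ is the almost surely unique minimizer in $QW(x)$, and
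\begin{equation}\label{eq:QW}
QW=W-\Phi,\qquad\Phi(x):=\int_0^\infty\psi(x+te)p(t)\,dt.
\end{equation}
The function $QW$ is non-decreasing and Lipschitz. The function $T$ is non-increasing and Lipschitz, with $T(x+se)=(T(x)-s)^+$ and
\begin{equation}\label{eq:Tbound}
\hr\,T\leq\chi:=(\kappa-\ell)^+.
\end{equation}
Where it is positive, $T$ is $C^1$ and satisfies (\ref{eq:slopes}).
\end{lem}

\begin{proof}
Since $W$ is Lipschitz and $\E Z(\tau)=\E\tau/(1-\rho_1)<\infty$, Dynkin's formula applies. The expectation defining $QW(x)$ equals $W(x)+\E\int_0^\tau\varphi(x+Z(v)e)\,dv$. The integrand is negative before $\tau^*$ and positive after $\tau^*$. This proves optimality, uniqueness, and (\ref{eq:QW}).

The bound (\ref{eq:Tbound}) follows from $LW\geq0$. The function $\psi$ is Lipschitz with bounded support, so $QW$ is Lipschitz. It is non-decreasing by its definition. Finally, $T$ is continuous, and where it is positive the implicit function theorem gives $\partial_jT(x)=-(\partial_j\varphi/\partial\varphi)(x+T(x)e)$. The remaining assertions follow.
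\end{proof}

\paragraph{A cycle.} Suppose that the server leaves station 1 in state $x$ and does not wait elsewhere. Let $\Xi(x)$ be its state when station 1 is first empty in the next visit, and put $PF(x):=\E F(\Xi(x))$. Write the switchover times as $\ur_i+U_i$. The visit lengths and the new state can be generated by
\begin{align*}
S_i&=Y_i\Big(x_i+\ur_0+\sum_{k<i}U_k+\sum_{2\leq k<i}S_k\Big),\qquad i=2,\ldots,N,\\
\Xi_j(x)&=\sum_{k\geq j}U_k+\sum_{k>j}S_k+Y_1\Big(\ur_0+\sum_kU_k+\sum_{k\geq2}S_k\Big).
\end{align*}
The $Y_i$ have stationary independent increments. The contributions of the summands $x_i$, $\ur_0$, and $U_k$ can therefore be generated independently. In distribution,
\begin{equation}\label{eq:branch}
\Xi(x)=\Upsilon+Y_1(\ur_0)e+\sum_{j=2}^N\Psi_j(\ur_0+x_j),
\end{equation}
with independent terms. The vector $\Upsilon\in\X$ is the contribution of the $U_k$ and has finite mean. The process $\Psi_j$ is compound Poisson with rate $\lambda_j$, and each of its jumps is the effect of one message at station $j$. Such a message causes the extra visit times
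$$
\sigma_i=0\ \ (i<j),\qquad\sigma_j=\Theta_j,\qquad\sigma_i=Y_i(\sigma_j+\dots+\sigma_{i-1})\ \ (i>j),
$$
and hence the jump $\sum_i\sigma_ie_{<i}+Y_1(\sum_i\sigma_i)e$, with fresh copies of the $Y_i$.

Let $G_j$ be the generator of $\Psi_j$. If $F$ is Lipschitz, then $G_jF$ is bounded and Lipschitz, and
\begin{equation}\label{eq:dP}
\partial_jPF=PG_jF.
\end{equation}
So $PF$ is smooth. Since $\partial_l\partial_jPF=PG_lG_jF$, the operator $P$ preserves directional convexity as well as monotonicity.

The effect of extra time at station $i\geq2$ is described by
$$
A_i:=\partial_{<i}+J.
$$
Given $\sigma$, the process $u\mapsto u\sum_i\sigma_ie_{<i}+Y_1(u\sum_i\sigma_i)e$ has the generator $\sum_i\sigma_iA_i$. Integration over $u\in[0,1]$ shows that, on smooth functions,
\begin{equation}\label{eq:G}
G_j=\sum_{i=2}^NM_{ji}K_{ji}A_i,
\end{equation}
where $M_{ji}:=\lambda_j\E\sigma_i$ and the $K_{ji}$ are averaging operators. All operators in (\ref{eq:G}) commute.

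The means satisfy $M_{ji}=\rho_i(\delta_{ji}+\sum_{2\leq k\leq i}M_{jk})$. It follows that $M_j:=\sum_iM_{ji}=\rho_j\prod_{i\geq j}(1-\rho_i)^{-1}$. With $c:=\prod_{i=2}^N(1-\rho_i)^{-1}$, we obtain
\begin{equation}\label{eq:M}
\rho_j\leq M_j\leq c\rho_j,\qquad\sum_jM_j=c-1,\qquad\sum_iM_{ji}\alpha_i=\rho_j-(1-\hr)M_j.
\end{equation}
The last identity comes from summing the equations for $M_{ji}$ over $i$. Since $A_i\ell=\alpha_i+\rho_1q\leq\alpha_i+\rho_1$, it gives
\begin{equation}\label{eq:Gl}
G_j\ell=\sum_iM_{ji}A_i\ell\leq\rho_j-(1-\rho_0)M_j\leq\rho_0\rho_j.
\end{equation}

\section{The marginal cost of waiting is increasing}\label{sec:key}
Consider the iteration
\begin{equation}\label{eq:iter}
W_0:=0,\qquad W_{n+1}:=PQW_n,\qquad g_n:=W_{n+1}(0)-W_n(0),
\end{equation}
and let $\varphi_n$ and $T_n$ be associated with $W_n$ as in Lemma~\ref{lem:stop}. We show that every $\varphi_n$ satisfies (\ref{eq:phi}). To this end, we bound the second derivatives of $W_n$ by the first derivatives of
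$$
\Lambda_n:=\sum_{m=1}^nP^m\chi,\qquad\Lambda_0:=0.
$$
These functions belong to the system without waiting. Since $\chi=(\kappa-\ell)^+$ is non-increasing and directionally convex, so are the smooth functions $\Lambda_n$.

\paragraph{Summing over the later cycles.} The following bound holds up to $\rho_0=1$ without blowing up.

\begin{lem}\label{lem:tel}
For all $n$ we have $-c\,L\Lambda_n\leq\theta$ on $\X$.
\end{lem}

\begin{proof}
Write $\chi_m:=P^m\chi$. For $m\geq1$, define the non-negative numbers
$$
u_m:=-\partial\chi_m(0)=-\sum_jPG_j\chi_{m-1}(0),\qquad v_m:=-PJ\chi_{m-1}(0).
$$
The function
$$
F(t):=\E\chi_{m-1}\Big(\Upsilon+Y_1(t)e+\sum_j\Psi_j(t)\Big)
$$
is convex, because $(J+\sum_jG_j)^2\chi_{m-1}\geq0$. We have $F(0)\leq\chi_{m-1}(0)$. By (\ref{eq:branch}), $F(\ur_0)=\chi_m(0)$ and $F'(\ur_0)=-u_m-v_m$. Convexity gives $\ur_0(u_m+v_m)\leq\chi_{m-1}(0)-\chi_m(0)$, and so
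\begin{equation}\label{eq:tel}
\sum_{m\geq1}(u_m+v_m)\leq\kappa/\ur_0.
\end{equation}

Next we show that the $u_m$ make up only a limited part of this sum. Since $J\chi_{m-1}$ is non-decreasing, (\ref{eq:G}) implies
$$
G_j\chi_{m-1}\geq\sum_iM_{ji}\big(J\chi_{m-1}-\sup|\partial_{<i}\chi_{m-1}|\big).
$$
For $m=1$ this follows by smoothing $\chi$, and the supremum is at most $\alpha_i$. For $m\geq2$ the supremum is at most $u_{m-1}$, by monotonicity and directional convexity. Apply $P$ at $0$, sum over $j$, and use (\ref{eq:M}). This gives
$$
u_1\leq(c-1)v_1+\hr-(1-\hr)(c-1),\qquad u_m\leq(c-1)(v_m+u_{m-1})\quad(m\geq2).
$$
Together with (\ref{eq:tel}),
$$
\sum_{m\geq1}u_m\leq\hr-(c-1)\eta,\qquad\eta:=1-\hr-\kappa_0/\ur_0.
$$
By (\ref{eq:J}) and directional convexity, $-L\Lambda_n\leq\sum_mu_m/(1-\rho_1)$. It remains to bound $c(\hr-(c-1)\eta)$.

By (\ref{eq:kappa}) we have $\eta\geq\hr$, so this expression is at most $\hr\,c(2-c)\leq\hr$. For deterministic switchover times we have $\eta\geq1/2$. The function $c(\hr-(c-1)/2)$ decreases for $c\geq1$, and $c\geq1+\hr$. So the expression is then at most $(1+\hr)\hr/2\leq3\hr/4$.
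\end{proof}

\paragraph{Propagation through a visit and a cycle.} The next lemma is the induction step.

\begin{lem}\label{lem:curv}
Let $W$ be smooth and non-decreasing, let $\Lambda=\Lambda_n$ for some $n$, and assume that
\begin{equation}\label{eq:hyp}
0\geq\partial_l\partial_jW\geq c\rho_l\,\partial_j\Lambda\qquad\text{for all }j,l.
\end{equation}
Then (\ref{eq:phi}) holds. Furthermore, $PQW$ is smooth and non-decreasing, and (\ref{eq:hyp}) holds with $PQW$ and $\Lambda_{n+1}$ in place of $W$ and $\Lambda$.
\end{lem}

\begin{proof}
\emph{First step: the marginal cost.} Let $A$ and $A'$ be non-negative linear combinations of $\partial_2,\ldots,\partial_N,J$. Then $A'\ell$ is constant and $A\Lambda$ is non-decreasing. So (\ref{eq:J}) and (\ref{eq:hyp}) imply
\begin{equation}\label{eq:AA}
0\geq A'AW\geq c\,(A'\ell)\,A\Lambda.
\end{equation}
Taking $A=L$ and $A'=\partial_j$, Lemma~\ref{lem:tel} gives $0\geq\partial_jLW\geq-\theta\rho_j$. This is (\ref{eq:phi}). Hence Lemma~\ref{lem:stop} applies to $H:=QW$, and $PH$ is smooth and non-decreasing.

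\emph{Second step: the visit.} By (\ref{eq:QW}),
\begin{equation}\label{eq:dH}
\partial_jH(x)=\partial_jW(x)+\int_0^{T(x)}\partial_j\varphi(x+te)p(t)\,dt.
\end{equation}
In particular, $H$ has a Lipschitz gradient. We claim that, almost everywhere,
\begin{equation}\label{eq:claim}
0\geq A_kA_iH\geq A_i\chi+c\,(A_k\ell)\,A_i\Lambda,\qquad i,k=2,\ldots,N.
\end{equation}
The set $\{\varphi=0\}$ is a null set. The set $\{\varphi>0\}$ is invariant under non-negative shifts, and $H=W$ on it. There (\ref{eq:claim}) follows from (\ref{eq:AA}) and $A_i\chi\leq0$.

Now let $\varphi(x)<0$, and write $T=T(x)$. By (\ref{eq:Tbound}) we have $\ell(x)<\kappa$, so $\partial_{<i}\chi(x)=-\alpha_i$. Differentiate (\ref{eq:dH}) and apply Dynkin's formula to $\partial_{<k}\partial_{<i}W$. The result is
\begin{equation}\label{eq:ddH}
\partial_{<k}\partial_{<i}H(x)=\E\,\partial_{<k}\partial_{<i}W(x+Z(\tau^*)e)-p(T)\,\frac{\partial_{<i}\varphi\;\partial_{<k}\varphi}{\partial\varphi}(x+Te).
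\end{equation}
For the terms containing $J$, define on $\X$ the non-increasing function
$$
\Omega(z):=\int_0^\infty\psi(z+te)\omega(t)\,dt.
$$
The definition of $\omega$ in (\ref{eq:omega}) gives $J\Phi=-\Omega$. Integration by parts gives $\partial\Phi=-\psi+\Omega$. Hence $L\Phi=-\psi$ and
\begin{equation}\label{eq:JH}
JH=JW+\Omega,\qquad L\Omega=-JL\Phi=J\psi.
\end{equation}
Since $A_kA_i=\partial_{<k}\partial_{<i}+J\partial_{<i}+A_kJ$, equations (\ref{eq:ddH}) and (\ref{eq:JH}) yield
\begin{align*}
A_kA_iH(x)={}&\E\,\partial_{<k}\partial_{<i}W(x+Z(\tau^*)e)+J\partial_{<i}W(x)+A_kJW(x)\\
&-p(T)\,\frac{\partial_{<i}\varphi\;\partial_{<k}\varphi}{\partial\varphi}(x+Te)+\partial_{<i}\Omega(x)+A_k\Omega(x).
\end{align*}
All six terms are non-positive. By (\ref{eq:AA}) and the monotonicity of $\partial_{<i}\Lambda$, the first three add up to at least
$$
c\big(\alpha_k\,\partial_{<i}\Lambda+(J\ell)\,\partial_{<i}\Lambda+(A_k\ell)\,J\Lambda\big)(x)=c\,(A_k\ell)\,A_i\Lambda(x).
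$$
The fourth is at least $-\alpha_ip(T)$, since $0\leq\partial_{<k}\varphi\leq\partial\varphi$ and $0\leq\partial_{<i}\varphi\leq\alpha_i$. The fifth equals
$$
-\int_0^T\partial_{<i}\varphi(x+te)\omega(t)\,dt\geq-\alpha_i(1-p(T)).
$$
These two therefore add up to at least $\partial_{<i}\chi(x)$. For the sixth, the monotonicity of $\Omega$ gives $A_k\Omega\geq L\Omega=J\psi$. By (\ref{eq:phi}) and (\ref{eq:Tbound}),
$$
\psi(x)-\psi(x+se)\leq\hr\min(s,T)\leq\min(\hr s,\chi(x))=\chi(x)-\chi(x+se)
$$
for all $s\geq0$. Thus $J\psi(x)\geq J\chi(x)$, and (\ref{eq:claim}) is proved.

\emph{Third step: the cycle.} Replace each of $H$, $\chi$, $\Lambda$ by its average over the shifts $\varepsilon\xi$, where $\xi$ has a smooth density with compact support in the interior of $\X$. Then (\ref{eq:claim}) holds everywhere, and (\ref{eq:G}) gives
$$
G_lG_jH=\sum_{i,k}M_{ji}M_{lk}K_{ji}K_{lk}A_kA_iH.
$$
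The right-hand side of (\ref{eq:claim}) is non-decreasing, so applying $K_{lk}$ can only increase it. Using (\ref{eq:G}) again, and then (\ref{eq:M}) and (\ref{eq:Gl}), we get
$$
0\geq G_lG_jH\geq M_l\,G_j\chi+c\,(G_l\ell)\,G_j\Lambda\geq c\rho_l\,G_j(\chi+\Lambda).
$$
The $G_j$ are continuous under uniform convergence, so we can let $\varepsilon\to0$. Finally, apply $P$ and use (\ref{eq:dP}) and $P(\chi+\Lambda_n)=\Lambda_{n+1}$.
\end{proof}

The pair $W_0=\Lambda_0=0$ satisfies (\ref{eq:hyp}). By induction, every $W_n$ is smooth and non-decreasing, its second partial derivatives are non-positive, and $\varphi_n$ satisfies (\ref{eq:phi}).

\section{Proofs of the main results}\label{sec:proofs}
\paragraph{Steady state.} We use the following result \cite[Theorems~1.2, 3.1, 3.2]{hm}. Suppose that a Markov kernel $\cP$ on $\X$ satisfies $\cP\ell\leq\rho_0\ell+K_0$. Suppose also that $\cP(x,\cdot)\geq\varepsilon\nu$ whenever $\ell(x)\leq R$, where $\nu$ is a probability measure, $\varepsilon>0$, and $R>2K_0/(1-\rho_0)$. Then $\cP$ has a unique invariant law, and $\ell$ is integrable under it. Moreover, there are $\beta>0$ and $\zeta<1$, depending only on $\rho_0,K_0,R,\varepsilon$, such that
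\begin{equation}\label{eq:hm}
\|\cP F\|\leq\zeta\|F\|,\qquad\|F\|:=\sup_{x\neq z}\frac{|F(x)-F(z)|}{2+\beta\ell(x)+\beta\ell(z)}.
\end{equation}

Let $T$ be a continuous credit with $0\leq T\leq\kappa_0/\hr$ and $T(x+se)=(T(x)-s)^+$. By this identity, the credit may equally be evaluated when station 1 is first empty. The states at these moments form a Markov chain with kernel
$$
\cP_TF(x)=\E\,PF(x+Z(\tau)e),\qquad\tau=\inf\{v:Z(v)\geq T(x)\}.
$$
Since $\tau\leq\kappa_0/\hr$, the mean of $Z(\tau)$ is bounded. By (\ref{eq:Gl}) and (\ref{eq:branch}),
$$
P\ell\leq\rho_0\ell+P\ell(0),\qquad P(z,\cdot)\geq\exp\Big(-\sum_j\lambda_jz_j\Big)P(0,\cdot).
$$
With Jensen's inequality, it follows that all the $\cP_T$ satisfy the above assumptions, with $\nu=P(0,\cdot)$ and common constants. Running the chain in its invariant law gives a stationary ergodic sequence of cycles with finite mean length. So the strategy with credit $T$ has a steady state.

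\paragraph{Convergence of the iteration.} Put $H_n:=QW_n$ and $F_n:=H_n-H_{n-1}$. The credit $T_n$ is optimal for $W_n$ and admissible for $W_{n+1}$, and conversely for $T_{n+1}$. Hence, for $n\geq1$,
$$
\cP_{T_{n+1}}F_n\leq F_{n+1}\leq\cP_{T_n}F_n.
$$
For $x\neq z$, apply (\ref{eq:hm}) to the kernel that equals $\cP_{T_n}$ at $x$ and $\cP_{T_{n+1}}$ elsewhere. This bounds $F_{n+1}(x)-F_{n+1}(z)$ and gives $\|F_{n+1}\|\leq\zeta\|F_n\|$. Also $\|F_1\|<\infty$, since $F_1$ is Lipschitz.

Consequently, $H_n-H_n(0)$ converges geometrically fast in the norm $\sup|F|/(1+\ell)$. The operators $P$, $G_j$, and $J$ are bounded in this norm. By (\ref{eq:dP}), the functions $W_n-W_n(0)$ and their derivatives of each order converge in the same way. The limit $W$ is non-decreasing and has non-positive second partial derivatives. Thus $0\leq\partial_jW\leq\partial_jW(0)$, and $W$ is Lipschitz. The function $\varphi=\ell-\kappa+LW$ inherits (\ref{eq:phi}).

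Lemma~\ref{lem:stop} therefore applies to $W$. Call the resulting credit $T_\kappa$. The functions $\varphi_n$ and $\varphi$ are positive outside the compact set $\{\ell\leq\kappa\}$, and their slopes in the direction $e$ are at least $(1-\theta)\hr$. So $T_n\to T_\kappa$ uniformly and geometrically fast. By (\ref{eq:QW}), $H_n-W_n(0)\to QW$ geometrically fast in the weighted norm. Passing to the limit in (\ref{eq:iter}), we find that $g_n$ converges geometrically fast to a number $g(\kappa)$, and
\begin{equation}\label{eq:acoe}
PQW=W+g(\kappa).
\end{equation}

\begin{lem}\label{lem:ver}
For every wait-and-see strategy in steady state and every $\kappa\in[0,\kappa_0]$,
$$
\E\int_{\cW_1}\big(\ell(x(t))-\kappa\big)\,dt\geq g(\kappa).
$$
The strategy with credit $T_\kappa$ attains equality. Equality implies that, at station 1, the server almost surely follows the credit $T_\kappa$.
\end{lem}

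\begin{proof}
Let $x^0$ and $x^1$ be the states at two successive departures from station 1. Let $\tilde x$ be the state when station 1 is first empty in the second of these visits. All three are integrable, because $\E C<\infty$.

Given the server's knowledge just before it reaches station $i$, the time to empty that station has the law of $Y_i(a_i)$. This law is stochastically increasing in $a_i$, and waiting can only lengthen the visit. As $QW$ is non-decreasing, conditioning backwards through the stations $1,N,\ldots,2$ gives $\E\,QW(\tilde x)\geq\E\,PQW(x^0)$. Equality holds if the server does not wait at stations $2,\ldots,N$. By the definition of $Q$ and (\ref{eq:acoe}),
$$
\E\int_{\cW_1}(\ell-\kappa)\,dt+\E W(x^1)\geq\E\,QW(\tilde x)\geq\E W(x^0)+g(\kappa).
$$
The two expectations of $W$ are finite and equal. By Lemma~\ref{lem:stop}, the first inequality is an equality exactly when the waiting time is almost surely $\tau^*$.
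\end{proof}

\begin{proof}[ of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ver}, $g(\kappa)$ is the minimum of $\E\int_{\cW_1}\ell\,dt-\kappa f_1$ over the wait-and-see strategies, and it is attained with $f_1\leq\kappa_0/\hr$. Hence $g$ is non-increasing and Lipschitz, and $g(0)=0$.

For $\kappa>0$, consider the credit $\chi/\hr$. With it, the server waits only while $\ell<\kappa$. It does wait with positive probability, since all the $U_i$ in a cycle may be small and all stations may be found empty. So $g(\kappa)<0$. Therefore $r_0(\kappa_0-\kappa)+g(\kappa)$ is continuous, strictly decreasing, positive at $0$, and negative at $\kappa_0$. Let $\kappa^*$ be its zero and $T^*:=T_{\kappa^*}$. This proves (c).

For any wait-and-see strategy in steady state, (\ref{eq:delay}) can be rewritten as
\begin{multline*}
(r_0+f_0)\big(\rho_0(\bar D-\Dex)+\kappa_0-\kappa^*\big)\\
=\Big(\E\int_{\cW_1}(\ell-\kappa^*)\,dt-g(\kappa^*)\Big)+\sum_{i=2}^N\E\int_{\cW_i}(h_i-\gamma_0+\kappa_0-\kappa^*)\,dt.
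\end{multline*}
The first bracket on the right is non-negative by Lemma~\ref{lem:ver}. At a station $i\geq2$ we have $h_i\geq\rho_1\ur_0>\gamma_0$, so the other integrands are strictly positive. The right-hand side is thus non-negative. It vanishes exactly when the server never waits at stations $2,\ldots,N$ and follows $T^*$ at station 1. Together with Lemma~\ref{lem:exh}, this proves (a).

Since $g(\kappa^*)<0$, the non-increasing function $T^*$ is not identically zero, so $T^*(0)>0$. The rest of (b) is contained in Lemma~\ref{lem:stop}.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:det}]
For deterministic switchover times, $a_j+r_{i\to j}\geq r_0$ while the server is at station $i\neq j$. Hence $h_i\geq(\rho_0-\rho_i)r_0$, whereas $\gamma_0=\rho_0r_0/2$. If $\rho_i\leq\rho_0/2$ for all $i$, Lemmas~\ref{lem:exh} and~\ref{lem:delay} give $\bar D\geq\Dex$ for all local strategies. Otherwise station 1 is dominant and Theorem~\ref{thm:main} applies. On arrival at station 1 we have $x_j=S_{j+1}+\dots+S_N$, which gives the last assertion.
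\end{proof}

\begin{proof}[ of Corollary~\ref{cor}]
For $N=2$ the credit in Theorem~\ref{thm:det} is a constant, and the exhaustive strategy is Strategy~II with both parameters zero. This proves (a).

For (b), take an optimal wait-and-see strategy. It follows $T^*$. Consider the events that the server finds station 1 empty on arrival with $T^*(x)>0$ and with $\ell(x)\geq\kappa^*$, respectively. The first has positive probability because $T^*$ is positive near $0$. The second has positive probability because $x_2\geq S_3$ and $S_3$ is unbounded. On the first event the server stays, and on the second it leaves at once. A rule based on the current visit alone would leave at once with the same conditional probability on both.
\end{proof}

\section{Outlook}\label{sec:out}
Our results do not cover random switchover times without a dominant station. Lemmas~\ref{lem:exh} and~\ref{lem:delay} remain valid there. However, waiting may then pay at several stations, and Section~\ref{sec:key} uses both that it occurs at one station only and that $\kappa_0$ satisfies (\ref{eq:kappa}). We do not know whether, for $N\geq3$, minimum sojourn times fixed on arrival are always optimal in that case.

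The optimal credit is obtained as a limit, and we have no closed formula for it. The bounds (\ref{eq:slopes}) suggest the one-parameter family $T(x)=(T_0-\ell(x)/\hr)^+$ as a practical substitute. It would be useful to know which fraction of the optimal gain it achieves in the worst case. Finally, the cyclic order was fixed throughout, and choosing the route together with the waiting times remains open.

\end{document}
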